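\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathbb K}

\title{On the best constant in the convergence rate of grid search over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a polynomial $f$ over the points of the standard simplex with denominator $r$, instead of over the whole simplex, causes an error $E_r/r^2$. De Klerk, Laurent, Sun and Vera [{\em Optim. Lett.} 11(3), 597--608 (2017)] proved that $E_r$ is bounded. We determine its asymptotic behaviour, with no assumption on the minimizers of $f$. Up to $o(1)$, it is a quasi-periodic function of $r$ whose frequencies are the coordinates of finitely many global minimizers. Its accumulation points form finitely many intervals, and we characterize when it tends to zero. If $f$ has rational coefficients, then the best constant $\limsup_r E_r$ is an algebraic number. One can approximate this number to any precision and decide whether it equals $0$. However, no algorithm decides whether it equals $1$, even for quartics in a fixed number of variables.
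\end{abstract}

\section{Introduction}

Let $f$ be a real polynomial in $n$ variables, with extreme values $f_{\min,\Delta_n}$ and $f_{\max,\Delta_n}$ on the standard simplex
\[
\Delta_n=\{x\in\R^n_+:\sigma(x)=1\},\qquad\text{where }\ \sigma(x)=x_1+\dots+x_n .
\]
Grid search replaces $f_{\min,\Delta_n}$ by the minimum $f_{\min,\Delta(n,r)}$ of $f$ on the finite set $\Delta(n,r)=\Delta_n\cap\frac1r\Z^n$. For fixed degree, the error is $O(1/r)$ times the range of $f$, uniformly in $n$ \cite{BK02,KLP06}. For an individual polynomial it decays faster, and our subject is the normalized error
\[
E_r=r^2\left(f_{\min,\Delta(n,r)}-f_{\min,\Delta_n}\right).
\]
The first bound on $E_r$, due to De Klerk, Laurent and Sun, needs a rational minimizer.

\begin{theorem}[{\cite[Corollary 4.5 and Lemma 4.6]{KLS}}]\label{thm:KLS}
If $f$ has degree $d$ and attains its minimum over $\Delta_n$ at a point of $\Delta(n,m)$, then $E_r\le m\,c_d\,(f_{\max,\Delta_n}-f_{\min,\Delta_n})$, where $c_d$ depends only on $d$.
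\end{theorem}

De Klerk, Laurent, Sun and Vera removed this hypothesis by rounding a minimizer inside its own face of the simplex.

\begin{theorem}[{\cite[Theorem 5]{KLSV}}]\label{thm:KLSV}
If $f=\sum_\alpha f_\alpha x^\alpha$ has degree $d$ and a global minimizer with support $I$, then
\[
E_r\le\binom d2\Big(1-\frac1{|I|}\Big)^2\sum_\alpha|f_\alpha|\qquad(r\ge1).
\]
\end{theorem}

Two more bounds on $E_r$ are given in \cite{KLSV}, and all four are compared there on examples. This leads us to ask about the true constant
\[
c(f)=\limsup_{r\to\infty}E_r .
\]
What kind of number is it, when is it positive, and can it be computed? And if rationality of the minimizers does not matter for the boundedness of $E_r$, what does it govern?

One case is easy. Suppose that $f$ has a unique minimizer $x^*$, with positive coordinates, and that $\nabla^2f(x^*)$ is positive definite on the kernel of $\sigma$. Then optimal grid points lie within $O(1/r)$ of $x^*$, and Taylor's theorem gives
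\begin{equation}\label{eq:nondeg}
E_r=\min\left\{\tfrac12h^T\nabla^2f(x^*)h:\ h\in\Z^n-rx^*,\ \sigma(h)=0\right\}+O(1/r).
\end{equation}
In general this reasoning fails. The minimizers may form a singular set of positive dimension that meets the boundary. Even for a unique interior minimizer, the optimal grid points may be about $\sqrt r$ grid steps away from it, and the Hessian does not determine whether $c(f)>0$ (see Section~\ref{sec:ex}).

We answer the above questions for all polynomials. In Theorem~\ref{thm:main} we show that there are finitely many global minimizers $x^1,\dots,x^N$ and Lipschitz continuous $\Z^n$-periodic functions $\Phi_1,\dots,\Phi_N$ with
\[
E_r=\min_{1\le j\le N}\Phi_j(rx^j)+o(1).
\]
This is false for $C^\infty$ functions. It implies that the accumulation points of $E_r$ form finitely many intervals, and that $E_r$ is asymptotically periodic when all minimizers are rational. In Theorem~\ref{thm:tight} we enlarge the set of minimizers to a finite union $Z$ of affine subspaces, such that $c(f)=0$ exactly when $Z$ contains an integer point. Theorem~\ref{thm:alg} shows that the constants $c(f)$ of polynomials with rational coefficients are precisely the nonnegative real algebraic numbers. They can be approximated to any precision, and the tightness of the rate $O(1/r^2)$ is decidable (Theorem~\ref{thm:comp}). Their minimal polynomials, on the other hand, cannot be computed (Theorem~\ref{thm:undec}).

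To our knowledge, the earlier results at the scale $1/r^2$ that apply to every polynomial are upper bounds; see the survey \cite{KL19}, and \cite{KLLS} for the hypercube. The same scale appears in the rounding of experimental designs \cite{PR92}. The closest work in method is that of Peterzil and Starchenko \cite{PS18}, who describe the closure of the image of a semialgebraic (or o-minimal) set in a torus by means of asymptotic flats. We borrow this idea from them. Limits of dilated sets in tori and nilmanifolds are studied in \cite{Ran84,KSS18,PS24}. For a general semialgebraic family indexed by $r$, the image in the torus need not vary almost periodically, as the point $\sqrt r$ modulo $1$ shows. We exclude such drift by comparing the sublevel sets of $f$ at different scales, which is possible because the rounding argument of \cite{KLSV} is stable at the scale $1/r^2$.

\subsection*{Notation}
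The norm $\|\cdot\|$ is Euclidean, and $\delta(S)$ is the distance from a point or set $S\subseteq\R^n$ to $\Z^n$, with $\delta(\emptyset)=\infty$. A linear subspace is {\em rational} if it is spanned by rational vectors, and $V^\Q$ is the smallest rational subspace containing the subspace $V$. By Kronecker's theorem,
\begin{equation}\label{eq:kron}
\overline{V+\Z^n}=V^\Q+\Z^n=\{y\in\R^n:k^Ty\in\Z\text{ for all }k\in V^\perp\cap\Z^n\}.
\end{equation}
We let $\K$ be the field of real numbers that are algebraic over the field generated by the coefficients of $f$. A set or map is {\em definable} if it is semialgebraic with coefficients in $\K$. In this context a subspace is identified with its orthogonal projection matrix.

\section{Preliminary results}

We use the following standard facts; see \cite[Chapters 2, 5, 8 and 9]{BCR} and \cite[Chapter 6]{vdD}.
\begin{itemize}
\item[(F1)] A set described by a first-order formula with coefficients in $\K$ is definable, and a finite definable subset of $\R$ lies in $\K$. First-order sentences with real algebraic coefficients are decidable \cite{Tar51}.
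\item[(F2)] One can select a point semialgebraically from each member of a semialgebraic family of nonempty sets. A semialgebraic function on a half-line has a convergent Puiseux expansion at infinity.
\item[(F3)] A definable set is a finite union of {\em cells}, by which we mean images of open cubes $(0,1)^l$, $l\ge0$, under definable real analytic maps.
\item[(F4)] A definable analytic function on an open cube has finitely many critical values.
\end{itemize}

A function $B:\Z\to\R$ is {\em quasi-periodic} if $B(r)=\Phi(r\xi)$ for some $\xi\in\R^l$ and some continuous $\Z^l$-periodic function $\Phi$. It is {\em almost periodic} if it is a uniform limit of such functions. Both classes are closed under differences and finite minima. Dirichlet's theorem gives arbitrarily large integers $s$ with $s\xi$ arbitrarily close to $\Z^l$. Hence every almost periodic function satisfies
\begin{equation}\label{eq:rec}
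\sup_{r\in\Z}B(r)=\limsup_{r\to\infty}B(r).
\end{equation}

We phrase compactness arguments with ultrafilters. A bounded family of vectors converges along any ultrafilter. If every ultrafilter on a set contains a member of a given collection of subsets, then finitely many members cover the set. If this is known only for the nonprincipal ultrafilters on $\N$, then finitely many members cover all large integers.

For a variable vector $u\in\R^n$, a vector $v$ and a subspace $V$, we write $u\leadsto v+V$ if
\[
\ell^Tu\to\ell^Tv\ \text{ for all }\ell\in V^\perp,\qquad |\ell^Tu|\to\infty\ \text{ for all }\ell\in\R^n\setminus V^\perp .
\]
These limits determine the flat $v+V$, and the distance from $u$ to it tends to $0$. An {\em asymptote} of a set $X\subseteq\R^n\times\R^{n'}$ is a triple $(V,v,b)$ such that $u_i\leadsto v+V$ and $b_i\to b$ for some sequence $(u_i,b_i)$ in $X$. We allow $V=\{0\}$, and $v$ may be any point of the flat. Asymptotes are a version of the asymptotic flats of \cite{PS18}, from which the idea of Lemma~\ref{lem:closure}(i) is also taken. We give direct proofs because we must keep track of the field $\K$.

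\begin{lemma}\label{lem:asym}
Let $X\subseteq\R^n\times\R^{n'}$ be semialgebraic.
\begin{itemize}
\item[(i)] Let $(u_i,b_i)$ be a family in $X$ with $b_i\to b$ along an ultrafilter. Then $X$ has an asymptote $(V,v,b)$ with $u_i\leadsto v+V$ along this ultrafilter.
\item[(ii)] Being an asymptote of $X$ is expressed by a first-order formula in terms of $X$.
\item[(iii)] For each asymptote $(V,v,b)$ there is a semialgebraic curve $(u(s),b(s))$ in $X$ with $u(s)\leadsto v+V$ and $b(s)\to b$ as $s\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a family $(u_i)$ and an ultrafilter. If $\|u_i\|\to\infty$, put $q_1=\lim u_i/\|u_i\|$. Then $q_1^Tu_i\to\infty$, and the projection of $u_i$ on $q_1^\perp$ is $o(q_1^Tu_i)$. Repeat this step with the projection until a convergent family is reached. We obtain an integer $m\ge0$, an orthonormal basis $q_1,\dots,q_n$ and a vector $v$ such that the coordinates $\lambda_j=q_j^Tu_i$ satisfy
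\begin{equation}\label{eq:flag}
\frac{\lambda_2}{\lambda_1},\ \dots,\ \frac{\lambda_m}{\lambda_{m-1}},\ \frac1{\lambda_m}\to0,\qquad \lambda_j-q_j^Tv\to0\quad(j>m).
\end{equation}
The first list is empty if $m=0$. Let $V$ be the span of $q_1,\dots,q_m$. Then \eqref{eq:flag} implies $u_i\leadsto v+V$, because for $\ell\notin V^\perp$ the first nonzero term of $\ell^Tu_i=\sum_j(\ell^Tq_j)\lambda_j$ tends to infinity in absolute value and dominates the others.

Consequently $(V,v,b)$ is an asymptote if and only if some orthonormal basis, whose first $m=\dim V$ vectors span $V$, has the following property. For every $\epsilon>0$ there is $(u,b')\in X$ such that $\|b'-b\|<\epsilon$ and all quantities in \eqref{eq:flag} are defined and have absolute value less than $\epsilon$. This proves (i) and (ii). Part (iii) follows from (F2) with $\epsilon=1/s$.
\end{proof}

Next come two equidistribution statements of a classical type (compare \cite{Ran84,KSS18}). We say that sets $R_r\subseteq\R^n$ {\em become dense in} a rational subspace $W$ if $\sup_{w\in W}\delta(R_r-w)\to0$ as $r\to\infty$. A semialgebraic map $\phi$ from a bounded open box $U$ to $\R^n$ is {\em rigid} if every function $\ell^T\phi$ that is constant on a nonempty open subset of $U$ is constant on $U$. Analytic semialgebraic maps are rigid.

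\begin{lemma}\label{lem:dense}
\begin{itemize}
\item[(i)] Let $\phi:U\to\R^n$ be rigid, let $W$ be the smallest rational subspace containing $\phi(U)-\phi(U)$, and let $x\in\phi(U)+W$. For every nonempty open $U'\subseteq U$, the sets $r(\phi(U')-x)$ become dense in $W$.
\item[(ii)] Let $u(s)$ be a semialgebraic curve with $u(s)\leadsto v+V$, and let $0<\epsilon<1$. Suppose that $j=0$, or that $j=1$ and $u(s)=o(s)$. Then the sets $\{\mu^{-j}(u(\mu r)-v):1-\epsilon\le\mu\le1\}$ become dense in $W=V^\Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the parameter uniformly at random in $U'$, respectively in $[1-\epsilon,1]$, and let $\zeta_r$ be the resulting point of the $r$-th set. For $k\in W^\perp\cap\Z^n$ we have $k^T\zeta_r\to0$ uniformly. It suffices to show that the mean of $\exp(2\pi\mathrm i\,k^T\zeta_r)$ tends to $0$ for all other $k\in\Z^n$. Indeed, by Weyl's criterion the law of $\zeta_r$ modulo $\Z^n$ then converges weakly to the Haar measure of the compact torus $(W+\Z^n)/\Z^n$, which gives the claim. So fix $k\in\Z^n\setminus W^\perp$.

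(i) The function $k^T\phi$ is not constant on any nonempty open set. As it is semialgebraic, it is $C^1$ with nonzero gradient outside a null set. Hence its law has a density, and the Riemann--Lebesgue lemma applies.

(ii) Here $k\notin V^\perp$, so the Puiseux expansion of $k^T(u(s)-v)$ starts with a term $\kappa s^a$, where $\kappa\ne0$, $a>0$ and $a\ne j$. With $\beta(s)=s^{-j}k^T(u(s)-v)$ we have $k^T\zeta_r=r^j\beta(\mu r)$. The derivative of this phase with respect to $\mu$ is
\[
r^{j+1}\beta'(\mu r)=(1+o(1))\,\kappa(a-j)\mu^{a-j-1}r^a ,
\]
and it is monotone in $\mu$ for large $r$. By van der Corput's first derivative test, the mean is $O(r^{-a})$.
\end{proof}

For $X\subseteq\R^n\times\R^{n'}$, let $\widehat X$ be the closure of $X+(\Z^n\times\{0\})$. A {\em slab} is a set $\{u\in\R^n:k^Tu\in J\}$, where $k\in\Z^n$ and $J$ is a compact interval with rational endpoints that contains no integer.

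\begin{lemma}\label{lem:closure}
Let $X\subseteq\R^n\times\R^{n'}$ be definable.
\begin{itemize}
\item[(i)] Every asymptote $(V,v,b)$ of $X$ satisfies $(v+V^\Q+\Z^n)\times\{b\}\subseteq\widehat X$.
\item[(ii)] Every point of $\widehat X$ lies in a definable subset of $\widehat X$.
\item[(iii)] If $n'=0$, then $\delta(X)>0$ if and only if $X$ is covered by finitely many slabs.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:asym}(iii) and Lemma~\ref{lem:dense}(ii) with $j=0$.

(ii) Let $(u,b)=\lim(u_i+z_i,b_i)$, with $(u_i,b_i)\in X$ and $z_i\in\Z^n$. Along a nonprincipal ultrafilter we have $u_i\leadsto v+V$ for an asymptote $(V,v,b)$. Put $W=V^\Q$. By \eqref{eq:kron}, $u\in v+z+W$ for some $z\in\Z^n$. The asymptotes $(V',v',b')$ with $V'\subseteq W$ form a definable set. Let $S$ be a cell of this set that contains $(V,v,b)$.

For each $k\in\Z^n\setminus W^\perp$, the squared length of the projection of $k$ on $V'$ is an analytic function of the parameter of $S$, and it is nonzero when $V'=V$. So $(V')^\Q=W$ for almost all parameters. For these parameters (i) gives $(v'+z+W)\times\{b'\}\subseteq\widehat X$. As $\widehat X$ is closed, this inclusion holds on all of $S$. The union of these sets over $S$ is definable and contains $(u,b)$.

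(iii) Each slab has positive distance from $\Z^n$. Conversely, assume $\delta(X)>0$, and take an ultrafilter on $X$, along which $u\leadsto v+V$. By (i), the flat $v+V^\Q$ contains no integer point. By \eqref{eq:kron}, there is $k\in V^\perp\cap\Z^n$ with $k^Tv\notin\Z$. Since $k^Tu\to k^Tv$, the ultrafilter contains the intersection of $X$ with a slab. Hence finitely many slabs cover $X$.
\end{proof}

\section{Asymptotics in terms of finitely many global minimizers}

For $\sigma(y)>0$, define
\[
F(y)=\sigma(y)^2\big(f(y/\sigma(y))-f_{\min,\Delta_n}\big).
\]
This function is definable, homogeneous of degree $2$ and nonnegative on $\R^n_+\setminus\{0\}$. Moreover, $E_r$ is the minimum of $F(z)$ over the nonnegative integer vectors $z$ with $\sigma(z)=r$. All these vectors lie in the set
\[
D=\{y\in\R^n\setminus\{0\}:\ y_i=0\text{ or }y_i\ge1\text{ for each }i\}.
\]
For $y\in D$, let $\nabla_+F(y)$ be the gradient $\nabla F(y)$ with its entries outside the support of $y$ replaced by $0$. Using Theorem~\ref{thm:KLSV}, fix an integer $T\ge1$ with $E_r\le T$ for all $r$.

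Our first lemma extends the rounding argument of \cite{KLSV} from minimizers to all points of $D$ where $F$ is bounded.

\begin{lemma}\label{lem:round}
There is an integer $M\ge1$ such that every $y\in D$ with $F(y)\le4T$ satisfies $\|\nabla_+F(y)\|^2\le4MF(y)$ and, if $r=\sigma(y)$ is an integer,
\[
E_r\le\min_{z\in\Z^n}\left(F(y)+\nabla_+F(y)^T(z-y)+M\|z-y\|^2\right).
\]
\end{lemma}

\begin{proof}
The Hessian of $F$ is homogeneous of degree $0$, so its operator norm on $\R^n_+\setminus\{0\}$ is at most $2M_0$ for some integer $M_0$. Write $g=\nabla_+F(y)$. If $\|h\|<1$ and $h$ vanishes outside the support of $y$, then the segment $[y,y+h]$ lies in $\R^n_+\setminus\{0\}$, and
\begin{equation}\label{eq:taylor}
0\le F(y+h)\le F(y)+g^Th+M_0\|h\|^2 .
\end{equation}
In particular $\|g\|\le4T+M_0$. Set $M=n^2T+n(4T+M_0)$ and $\psi(h)=F(y)+g^Th+M\|h\|^2$.

If $\|h\|\ge1/n$, then $\psi(h)\ge T$. If $\|h\|<1/n$, then $\psi(h)\ge0$, by \eqref{eq:taylor} applied to the restriction of $h$ to the support of $y$. Thus $\psi\ge0$ everywhere, which is the first claim.

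Now let $h=z-y$ with $z\in\Z^n$. If $\|h\|\ge1/n$, then $\psi(h)\ge T\ge E_r$. Otherwise all $|h_i|$ and $|\sigma(h)|$ are less than $1$. By integrality, $h$ vanishes outside the support of $y$, and we have $z\ge0$ and $\sigma(z)=r$. Hence $E_r\le F(z)\le\psi(h)$ by \eqref{eq:taylor}.
\end{proof}

We call $p=(x,V,v,t,g)$ a {\em valley} of $f$ if there is a sequence of points $y\in D$ with $F(y)\le T$ along which
\begin{equation}\label{eq:valley}
\sigma(y)\to\infty,\quad \frac y{\sigma(y)}\to x,\quad y-\sigma(y)x\leadsto v+V,\quad F(y)\to t,\quad\nabla_+F(y)\to g .
\end{equation}
Then $x$ is a global minimizer of $f$, which we also denote by $x_p$, and $\|g\|^2\le4Mt$. Equivalently, $p$ is a valley if $(V,v,(0,x,t,g))$ is an asymptote of
\[
X_x=\left\{\big(y-\sigma(y)x,\ (1/\sigma(y),\,y/\sigma(y),\,F(y),\,\nabla_+F(y))\big):\ y\in D,\ F(y)\le T\right\}.
\]
So the set of all valleys is definable, by Lemma~\ref{lem:asym}(ii). To each valley we attach the function
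\begin{equation}\label{eq:P}
P_p(\theta)=\min_{h\in\Z^n-\theta-v}\left(t+g^Th+M\|h\|^2\right)=t-\frac{\|g\|^2}{4M}+M\,\delta\Big(\theta+v-\frac g{2M}\Big)^2 .
\end{equation}
It is nonnegative, $\Z^n$-periodic and Lipschitz with constant $M\sqrt n$. In the uniform norm it depends continuously on $p$.

The next two lemmas show that each valley bounds $E_r$ from above for all large $r$, and that together these bounds are exact.

\begin{lemma}\label{lem:upper}
For every valley $p$, one has $E_r\le P_p(rx_p)+o(1)$ as $r\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:asym}(iii), the limits \eqref{eq:valley} hold along a semialgebraic curve $\gamma(s)$ in $D$ with $F(\gamma(s))\le T$. Since $\sigma(\gamma(s))$ is eventually continuous and strictly increasing, we may assume that $\sigma(\gamma(s))=s$ for large $s$. Then $u(s)=\gamma(s)-sx$ satisfies $u(s)=o(s)$ and $u(s)\leadsto v+V$.

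Fix $0<\epsilon\le1/2$. By Lemma~\ref{lem:dense}(ii) with $j=1$, there are $\mu_r\in[1-\epsilon,1]$ such that the last term of
\[
y_r:=\frac{\gamma(\mu_rr)}{\mu_r}=rx+\frac v{\mu_r}+\frac{u(\mu_rr)-v}{\mu_r}
\]
tends to $0$ modulo $\Z^n$. We have $y_r\in D$, $\sigma(y_r)=r$ and $F(y_r)\le4T$. By homogeneity, the three quantities
\[
F(y_r)-t,\qquad\nabla_+F(y_r)-g,\qquad\delta(y_r-rx-v)
\]
are $O(\epsilon)+o(1)$, with an implied constant that depends only on $p$. Apply Lemma~\ref{lem:round} to $y_r$ and complete the square as in \eqref{eq:P}. This gives $E_r\le P_p(rx)+O(\epsilon)+o(1)$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\mathcal U$ be a nonprincipal ultrafilter on $\N$ and let $\eta>0$. There is a valley $(x,V,v,t,g)$ such that $t=\lim_{\mathcal U}E_r$ and $\{r:\delta(rx+v)<\eta\}\in\mathcal U$.
\end{lemma}

\begin{proof}
Choose nonnegative integer vectors $z_r$ with $\sigma(z_r)=r$ and $F(z_r)=E_r$. Along $\mathcal U$, the bounded families $z_r/r$, $F(z_r)$ and $\nabla_+F(z_r)$ have limits $x$, $t$ and $g$. By Lemma~\ref{lem:asym}(i), $z_r-rx\leadsto v_0+V$ for a valley $(x,V,v_0,t,g)$. In particular, $\delta(rx+v_0+V)\to0$. Let $\theta$ be the limit of $rx$ modulo $\Z^n$ along $\mathcal U$. Then $\delta(\theta+v_0+V)=0$, and we may replace $v_0$ by a point $v\in v_0+V$ with $\delta(\theta+v)<\eta$.
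\end{proof}

The error term in Lemma~\ref{lem:upper} depends on $p$. Compactness and \eqref{eq:rec} remove this dependence.

\begin{lemma}\label{lem:A}
For $r\in\Z$, let $A(r)=\inf_pP_p(rx_p)$, where $p$ runs over all valleys. Then $A$ is almost periodic and $E_r=A(r)+o(1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. If $\delta(rx+v)<\eta$, then $P_p(rx)\le t+2\eta\sqrt{MT}+M\eta^2$. So, by Lemma~\ref{lem:lower}, every nonprincipal ultrafilter contains one of the sets $\{r:P_p(rx_p)<E_r+\epsilon\}$. Finitely many of these sets therefore cover all large integers. Let $B(r)$ be the minimum of the corresponding functions $P_p(rx_p)$. It is quasi-periodic, and by Lemma~\ref{lem:upper} we have, for large $r$,
\[
B(r)-\epsilon<E_r\le B(r)+o(1).
\]
Now let $p$ be any valley. The left inequality and Lemma~\ref{lem:upper} give $\limsup_r(B(r)-P_p(rx_p))\le\epsilon$. By \eqref{eq:rec}, $B(r)\le P_p(rx_p)+\epsilon$ for every $r\in\Z$. Thus $A\le B\le A+\epsilon$ on $\Z$, and $\limsup_r|E_r-A(r)|\le\epsilon$. Both claims follow.
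\end{proof}

We are now ready for the main result.

\begin{theorem}\label{thm:main}
For every polynomial $f$ there are global minimizers $x^1,\dots,x^N\in\K^n$ and nonempty definable sets $C_1,\dots,C_N\subseteq\R^n\times[0,T]$ such that
\[
E_r=\min_{1\le j\le N}\Phi_j(rx^j)+o(1),\qquad\text{where }\ \Phi_j(\theta)=\inf_{(u,\tau)\in C_j}\left(\tau+M\,\delta(\theta-u)^2\right).
\]
The functions $\Phi_j$ are $\Z^n$-periodic and Lipschitz continuous.
\end{theorem}

\begin{proof}
Write the set of valleys as a union of cells $S_1,\dots,S_N$. Let $x^j$ be the value of $x_p$ at the centre of the cube that parametrizes $S_j$. Let $W_j$ be the smallest rational subspace containing $x_p-x^j$ for all $p\in S_j$, and put
\[
C_j=\left\{\Big(\frac g{2M}-v-w,\ t-\frac{\|g\|^2}{4M}\Big):\ (x,V,v,t,g)\in S_j,\ w\in W_j\right\}.
\]
By \eqref{eq:P}, $\Phi_j(\theta)=\inf\{P_p(\theta+w):p\in S_j,\ w\in W_j\}$, and this function is periodic and Lipschitz. In view of Lemma~\ref{lem:A}, it remains to show that $A(r)=\min_j\Phi_j(rx^j)$. The inequality $\ge$ holds because $rx_p\in rx^j+W_j$ for $p\in S_j$.

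For the reverse inequality, fix $p\in S_j$, $w\in W_j$ and $\epsilon>0$. There is a nonempty open set $U'$ of parameters whose valleys $p'$ satisfy $P_{p'}\le P_p+\epsilon$ everywhere. Apply Lemma~\ref{lem:dense}(i) to the map that sends a parameter to the minimizer of its valley. This gives valleys $p_r$, with parameters in $U'$, such that $\delta(rx_{p_r}-rx^j-w)\to0$. Hence
\[
A(r)\le P_{p_r}(rx_{p_r})\le P_p(rx^j+w)+\epsilon+o(1).
\]
As $A$ is almost periodic and $\epsilon$ is arbitrary, \eqref{eq:rec} yields $A(r)\le P_p(rx^j+w)$ for all $r$. Now take the infimum over $p$, $w$ and $j$.
\end{proof}

Put $\xi=(x^1,\dots,x^N)\in\R^{nN}$ and $\Phi(\theta_1,\dots,\theta_N)=\min_j\Phi_j(\theta_j)$, so that $E_r=\Phi(r\xi)+o(1)$. By Kronecker's theorem, the closure of $\Z\xi+\Z^{nN}$ is
\begin{equation}\label{eq:Gamma}
\Gamma=\{\theta\in\R^{nN}:\ k^T\theta\in\Z\text{ for all }k\in\Z^{nN}\text{ with }k^T\xi\in\Z\}.
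\end{equation}
Modulo $\Z^{nN}$, this is a finite union of affine subspaces $H$ defined by rational equations. The image of each $H$ in the torus is compact and connected. Moreover, the sequence $r\xi$ visits every nonempty open subset of the compact group $\Gamma/\Z^{nN}$ with bounded gaps. We obtain the following consequences.

\begin{corollary}\label{cor:acc}
The set of accumulation points of $(E_r)$ is $\Phi(\Gamma)$, a finite union of compact intervals, some of which may be points. For every $\epsilon>0$, the set $\{r:E_r>c(f)-\epsilon\}$ has bounded gaps. If all global minimizers lie in $\Delta(n,m)$, then $E_r$ converges along each residue class modulo $m$.
\end{corollary}

\section{Tightness in terms of rational subspaces}

We now determine when $E_r$ tends to zero. Write the set of valleys with $t=0$ as a finite union of cells $S$. For each cell, let $x_S$ be the value of $x_p$ at the centre of its cube. Let $W_S$ be the smallest rational subspace that contains $x-x_S$ and $v$ for all $(x,V,v,0,g)\in S$. We set
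\[
Z=\bigcup_S\,(x_S+W_S).
\]
This set contains every global minimizer $x$, because the points $y=sx$ with $s\to\infty$ define the valley $(x,\{0\},0,0,0)$.

\begin{theorem}\label{thm:tight}
Along any sequence of integers $r\to\infty$, one has $E_r\to0$ if and only if $\delta(rZ)\to0$. For an integer $m\ge1$, one has $E_r\to0$ along the multiples of $m$ if and only if $Z$ meets $\frac1m\Z^n$. In particular, $c(f)=0$ if and only if $Z$ contains an integer point.
\end{theorem}

\begin{proof}
A valley with $t=0$ has $g=0$. Multiplying the points $y$ in \eqref{eq:valley} by $s\ge1$ shows that $(x,V,sv,0,0)$ is again a valley. Taking $s=\kappa r$, we get
\[
A(r)\le M\,\delta\big(r(x+\kappa v)\big)^2\qquad\text{for }(x,V,v,0,0)\in S,\quad1<\kappa<2,\quad r\ge1 .
\]
The vector $x+\kappa v$ is an analytic function of $\kappa$ and the parameter of $S$. The smallest rational subspace containing the differences of its values is $W_S$. So Lemma~\ref{lem:dense}(i) gives $A(r)\le M\,\delta(rx_S+W_S)^2+o(1)$. Therefore $E_r\le M\,\delta(rZ)^2+o(1)$.

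Conversely, suppose that $E_r\to0$ and $\delta(rZ)\ge\eta>0$ along an infinite set of integers. Apply Lemma~\ref{lem:lower} to a nonprincipal ultrafilter containing this set. We get a valley with $t=0$, lying in some cell $S$, such that $\delta(rx+v)<\eta$ for some $r$ in the set. But $rx+v\in rx_S+W_S\subseteq rZ$, a contradiction. This proves the first claim.

For $r\ge1$, $\delta(mrZ)$ equals the quasi-periodic function $\min_S\delta(mrx_S+W_S)$. If it tends to $0$, then $\delta(mZ)=0$ by \eqref{eq:rec}. Since the sets $W_S+\Z^n$ are closed, $mZ$ then contains an integer point. Conversely, if $mZ$ contains an integer point, then $\delta(mrZ)=0$ for all $r\ge1$.
\end{proof}

Note that a minimizer with denominator $m$, as in Theorem~\ref{thm:KLS}, makes $E_r$ vanish on the multiples of $m$. By Theorem~\ref{thm:tight}, any point of $Z$ with denominator $m$ has the same effect in the limit, even if it is not a minimizer or lies outside the simplex.

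\section{Algebraicity and computability of the best constant}

The functions $\Phi_j$ involve an infimum over infinitely many lattice translates of sets that may be unbounded. So (F1) does not apply to their extreme values. We show instead that these are critical values of definable functions.

\begin{theorem}\label{thm:alg}
The endpoints of the intervals in Corollary~\ref{cor:acc} belong to $\K$, and in particular $c(f)\in\K$. The constants $c(f)$ of polynomials with rational coefficients are exactly the nonnegative real algebraic numbers.
\end{theorem}

\begin{proof}
An endpoint $c$ is the maximum or the minimum of $\Phi$ on one of the affine subspaces $H$ that make up $\Gamma$. Let it be attained at $\theta^*\in H$, and let $H_0=H-\theta^*$. We have
\[
\Phi(\theta)=\min\left\{\tau+M\|\theta_j-u\|^2:\ 1\le j\le N,\ (u,\tau)\in\widehat C_j\right\}.
\]
Near $\theta^*$, only a compact family of these quadratics is relevant. Call a quadratic {\em active} if it takes the value $c$ at $\theta^*$. Let $G$ be the compact set of the gradients at $\theta^*$ of the active quadratics.

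We claim that the convex hull of $G$ meets $H_0^\perp$. If $c$ is the minimum, then every active quadratic is minimized over $H$ at $\theta^*$, so $G\subseteq H_0^\perp$. If $c$ is the maximum and the claim fails, then some $h\in H_0$ has positive inner product with all elements of $G$. The least of these inner products is the one-sided derivative of $\Phi$ at $\theta^*$ in the direction $h$, by Danskin's theorem. This contradicts maximality.

So there are finitely many active triples $(j_i,u_i,\tau_i)$ and convex weights $\lambda_i$ for which
\begin{equation}\label{eq:Q}
Q(\theta)=\sum_i\lambda_i\left(\tau_i+M\|\theta_{j_i}-u_i\|^2\right)
\end{equation}
satisfies $Q(\theta^*)=c$ and $\nabla Q(\theta^*)\perp H_0$. By Lemma~\ref{lem:closure}(ii), each $(u_i,\tau_i)$ lies in a definable set $X_i\subseteq\widehat C_{j_i}$. Now keep the indices $j_i$ fixed, and let the weights and the points $(u_i,\tau_i)\in X_i$ vary. Let $\Omega$ be the set of pairs $(\theta,t)\in H\times\R$ such that one of the resulting functions \eqref{eq:Q} satisfies $Q(\theta)=t$ and $\nabla Q(\theta)\perp H_0$.

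The set $\Omega$ is definable and contains $(\theta^*,c)$. Since every such $Q$ is at least $\Phi$, expanding $Q$ at $\theta$ gives
\[
c=\Phi(\theta^*)\le Q(\theta^*)\le t+M\|\theta-\theta^*\|^2\qquad\text{for all }(\theta,t)\in\Omega .
\]
Let $\omega\mapsto(\theta(\omega),t(\omega))$ parametrize a cell of $\Omega$ that passes through $(\theta^*,c)$ at $\omega=\omega^*$. The function $t(\omega)+M\|\theta(\omega)-\theta^*\|^2$ is minimal at $\omega^*$, so $\nabla t(\omega^*)=0$. Thus $c$ is a critical value of the definable analytic function $t(\omega)$. By (F4) and (F1), $c\in\K$.

It remains to realize a given algebraic number $a>0$, as $c(0)=0$. Let $q$ be its minimal polynomial. Choose $w=a_0+\eta x_2$, with rational $a_0,\eta>0$, such that $w=a$ at some $x_2=\beta\in(0,\frac12)$ and $q$ has no other root in $[a_0,a_0+\eta]$. On $\Delta_3$ the polynomial
\[
f=(2x_1-1)^2w+q(w)^4
\]
has minimum $0$, attained only at $(\frac12,\beta,\frac12-\beta)$. Grid points with $|2x_1-1|\le1/r$ and $x_2=\beta+O(1/r)$ show that $E_r\le a+o(1)$. For odd $r$, every grid point has $|2x_1-1|\ge1/r$, and the optimal ones converge to the minimizer. Hence $E_r\ge a-o(1)$ for odd $r$, and $c(f)=a$.
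\end{proof}

The proof does not say how to find the sets $X_i$, and so it does not produce an equation for $c(f)$. The next two theorems show what can be computed and what cannot.

\begin{theorem}\label{thm:comp}
There are algorithms which, given a polynomial $f$ with rational coefficients,
\begin{itemize}
\item[(i)] decide whether $c(f)=0$;
\item[(ii)] compute, for a given rational $\epsilon>0$, a rational number within $\epsilon$ of $c(f)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:KLSV} and (F1), we can compute $T$, $M$ and a formula for the set of valleys. The proofs of Theorems~\ref{thm:main} and~\ref{thm:tight} use analyticity of the cells only through two consequences: the parametrizations are continuous, and the maps to which Lemma~\ref{lem:dense}(i) is applied are rigid. These are first-order properties, as is the requirement that the images have the right union. We can therefore find suitable parametrizations by testing all finite lists of definable maps in turn. By (F3) this search terminates.

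The points $x^j$ and $x_S$ are then explicit algebraic vectors. Each of $W_j$ and $W_S$ has the form $L^\Q$ for an explicit definable subspace $L$. To compute it, take a basis of $L$ with entries in a number field and expand it in a $\Q$-basis of that field; the rational coefficient vectors span $L^\Q$. The same kind of expansion gives the lattice of vectors $k$ in \eqref{eq:Gamma}. Hence $Z$, $\Gamma$ and the sets $C_j$ are computable.

(i) By Theorem~\ref{thm:tight} and \eqref{eq:kron}, it suffices to check whether, for some $S$, we have $k^Tx_S\in\Z$ for all $k$ in a basis of the lattice $W_S^\perp\cap\Z^n$.

(ii) The set $\Gamma_0=\Gamma\cap[0,1]^{nN}$ is a finite union of rational polytopes, and $c(f)=\max_{\Gamma_0}\Phi$. For $R\in\N$, put
\[
\Phi^R(\theta)=\inf\left\{\tau+M\|\theta_j+z-u\|^2:\ 1\le j\le N,\ (u,\tau)\in C_j,\ z\in\Z^n,\ \|z\|\le R\right\}.
\]
These functions are definable and continuous, and they decrease pointwise to $\Phi$. By Dini's theorem, the computable numbers $\max_{\Gamma_0}\Phi^R$ decrease to $c(f)$.

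For lower bounds, take a rational point $\theta\in\Gamma_0$ and $q\in\Q$, and consider the definable set
\[
X=\bigcup_j\left\{u+h-\theta_j:\ (u,\tau)\in C_j,\ h\in\R^n,\ \tau+M\|h\|^2\le q\right\}.
\]
If $\Phi(\theta)<q$, then $X$ contains an integer point. If $\delta(X)=0$, then $\Phi(\theta)\le q$. Thus
\[
\Phi(\theta)>q\ \Longrightarrow\ \delta(X)>0\ \Longrightarrow\ \Phi(\theta)\ge q .
\]
By Lemma~\ref{lem:closure}(iii), $\delta(X)>0$ holds exactly when finitely many slabs cover $X$, and any proposed cover can be checked by (F1). Running through all $\theta$, $q$ and finite lists of slabs, we enumerate lower bounds $q$ whose supremum is $c(f)$. We stop when a lower bound and an upper bound differ by less than $\epsilon$.
\end{proof}

Our last result is a reduction from Hilbert's tenth problem, in the spirit of Jeroslow's theorem on integer programming \cite{Jer73}. Here the integer unknowns are the offsets of a grid point from a set of minimizers, measured in grid steps.

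\begin{theorem}\label{thm:undec}
There is an integer $n$ such that no algorithm decides whether $c(f)=1$ for a given $f\in\Q[x_1,\dots,x_n]$ of degree at most four. In particular, no algorithm computes the minimal polynomial of $c(f)$.
\end{theorem}

\begin{proof}
By Matiyasevich's theorem \cite{Mat93}, there is a Diophantine equation with one parameter whose solvability in integers is undecidable. Introduce new unknowns for products. We obtain a fixed $m$ such that no algorithm decides, for given integer matrices $Q_1,\dots,Q_l$, the solvability of
\begin{equation}\label{eq:sys}
b^TQ_jb=0\quad(1\le j\le l),\qquad b=(b_0,\dots,b_m)\in\Z^{m+1},\qquad b_0=1 .
\end{equation}
Let $\rho$ be an integer bounding the operator norms of the $Q_j$. Take $n=4m+4$ and define vectors $u,w$ by
\[
u_0=2x_1-1,\qquad u_i=x_{2i}-x_{2i+1}\ \ (1\le i\le m),\qquad w_i=x_{2m+2i+2}-x_{2m+2i+3}\ \ (0\le i\le m).
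\]
The variable $x_n$ is a slack variable. With $\Lambda(w,u)=\|w\|^2\|u\|^2-(w^Tu)^2$, let
\[
f=\Psi(w,u):=u_0^2\Big(1-\frac{w_0^2}2\Big)+(\rho+1)^2\Lambda(w,u)+\sum_{j=1}^l(w^TQ_ju)^2 .
\]
On $\Delta_n$ we have $|w_0|\le1$, so $f\ge0$, and $f$ vanishes at $(\frac12,0,\dots,0,\frac12)$. Hence $E_r=0$ for even $r$. Let $r$ be odd. The point $(\frac{r+1}{2r},0,\dots,0,\frac{r-1}{2r})$ shows that $E_r\le1$. At any grid point, $b=ru$ is an integer vector with $b_0$ odd, and $r^2f=\Psi(w,b)$.

Suppose that \eqref{eq:sys} has no solution. If $|b_0|\ge3$, then $\Psi(w,b)\ge9/2$. If $b_0=\pm1$, then $|b^TQ_jb|\ge1$ for some $j$. Write $w=sb+w'$ with $w'\perp b$, so that $\Lambda(w,b)=\|w'\|^2\|b\|^2$. As $\|b\|\ge1$, we get
\[
|w_0|\le|s\,b^TQ_jb|+\|w'\|\le|w^TQ_jb|+(\rho+1)\sqrt{\Lambda(w,b)} .
\]
Therefore $w_0^2/2\le(w^TQ_jb)^2+(\rho+1)^2\Lambda(w,b)$, which gives $\Psi(w,b)\ge1$. So $E_r=1$ for all odd $r$, and $c(f)=1$.

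Suppose now that $b$ solves \eqref{eq:sys}, and fix $s>0$ with $s\sum_i|b_i|<\frac12$. For large odd $r$ there is a grid point with $ru=b$ and $w=sb+O(1/r)$. Indeed, take $x_1=\frac{r+1}{2r}$, realize each difference with one of its two variables equal to $0$, and put the remaining mass on $x_n$. Hence $c(f)\le\Psi(sb,b)=1-s^2/2<1$.
\end{proof}

\section{Comparison of constants}\label{sec:ex}

We first take four of the test polynomials of \cite{KLSV}, with $n,m\ge2$ and $d\ge3$:
\[
f_1=\sum_{i=1}^nx_i^2,\qquad f_2=\Big(x_1-\frac1m\Big)^2+\Big(x_2-\frac{m-1}m\Big)^2,\qquad f_3=\sum_{i=1}^nx_i^d,\qquad f_4=-\prod_{i=1}^dx_i .
\]
Here $f_2$ is minimized over $\Delta_2$ and $f_4$ over $\Delta_d$. Formula \eqref{eq:nondeg} applies to all four. When $x^*$ is the barycentre and $s$ is the remainder of $r$ modulo $n$, the least value of $\|h\|^2$ in \eqref{eq:nondeg} is $s(n-s)/n$. Table~\ref{tab:one} compares the resulting constants with the bound of Theorem~\ref{thm:KLSV}, which of course holds for every $r$.

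\begin{table}[ht]
\centering
\caption{The bound of Theorem~\ref{thm:KLSV} and the best constant}\label{tab:one}
\smallskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}\hline
 & $f_1$ & $f_2$ & $f_3$ & $f_4$\\ \hline
Theorem~\ref{thm:KLSV} & $\frac{(n-1)^2}n$ & $\frac{5m^2-2m+2}{4m^2}$ & $\binom d2\frac{(n-1)^2}n$ & $\frac{(d-1)^3}{2d}$\\ \hline
$c(f)$ & $\frac{\lfloor n^2/4\rfloor}n$ & $\frac{2\lfloor m/2\rfloor^2}{m^2}$ & $\binom d2\frac{\lfloor n^2/4\rfloor}{n^{d-1}}$ & $\frac{\lfloor d^2/4\rfloor}{2d^{d-1}}$\\ \hline
\end{tabular}
\end{table}

Next we consider three functions on $\Delta_3$. With $u=2x_1-1$, $w=4x_2-1$, $\varphi=e^{-1/w^2}$ and a constant $\kappa\ge0$, let
\[
f_5=3u^2+\tfrac14(8x_2^2-1)^2,\qquad f_6=(u-w^2)^2+\kappa w^4+w^6,\qquad f_7=(u-\varphi)^2+\big(2+\cos\tfrac1w\big)\varphi^2 .
\]
The function $f_7$, extended by $u^2$ at $w=0$, is $C^\infty$ but not a polynomial. Each of the three has a unique minimizer, with value $0$. Their normalized errors are listed in Table~\ref{tab:two}, where $\pi_r\in\{0,1\}$ is the parity of $r$ and $\kappa_r=2+\cos\sqrt{\log r}$.

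\begin{table}[ht]
\centering
\caption{Asymptotic behaviour of the normalized error}\label{tab:two}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
 & $E_r$ up to $o(1)$ & Accumulation points\\ \hline
$f_5$ & $3\pi_r+8\,\delta(r/\sqrt8)^2$ & $[0,2]\cup[3,5]$\\ \hline
$f_6$ & $\pi_r\,\kappa/(1+\kappa)$ & $\{0,\ \kappa/(1+\kappa)\}$\\ \hline
$f_7$ & $\pi_r\,\kappa_r/(1+\kappa_r)$ & $\{0\}\cup[\frac12,\frac34]$\\ \hline
\end{tabular}
\end{table}

The first row follows from \eqref{eq:nondeg}. In the other two rows, even $r$ is handled by grid points with $u=0$ and $w=O(1/r)$. So let $r$ be odd, in which case $b=ru$ is an odd integer.

For $f_6$, put $s=rw^2$. Then
\[
r^2f_6=(b-s)^2+\kappa s^2+\frac{s^3}r\ge\frac\kappa{1+\kappa},
\]
and this value is approached by grid points with $b=1$ and $s\to1/(1+\kappa)$. These points are at distance of order $r^{-1/2}$ from the minimizer, while all grid points at distance $O(1/r)$ have $r^2f_6\ge1-o(1)$. The minimizer and its Hessian do not depend on $\kappa$, yet the rate $1/r^2$ is tight only for $\kappa>0$.

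For $f_7$, put $s=r\varphi$, so that $r^2f_7=(b-s)^2+(2+\cos\frac1w)s^2$. When $s$ stays in a compact subset of $(0,\infty)$, we have $1/|w|=\sqrt{\log r}+o(1)$, and the values of $s$ on the grid become dense there. Minimizing over these points gives $\kappa_r/(1+\kappa_r)+o(1)$, which is at most $\frac34+o(1)$. Points with $s\to0$ or $s\to\infty$ give at least $1-o(1)$. This proves the last row. Here $\limsup_rE_r=\frac34$, but $E_r<\frac35$ on arbitrarily long intervals of integers. So the bounded gaps of Corollary~\ref{cor:acc}, and with them Theorem~\ref{thm:main}, fail for smooth functions.

Our arguments give no rate for the $o(1)$ term in Theorem~\ref{thm:main} and no running time bounds in Theorem~\ref{thm:comp}. We also do not know whether Theorem~\ref{thm:undec} holds for cubic polynomials.

\end{document}
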